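\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,natbib,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\hf{\mathsf{HF}}
\newcommand\reals{\mathbb{R}}
\newcommand\F{\mathcal{F}_{m,L}}
\newcommand\iu{\mathrm{i}}

\title{Frictionless Hamiltonian Descent with Predetermined Integration Times Needs $\exp(\Theta(\sqrt{\log\kappa}))$ Resets to Halve the Error on Smooth Strongly Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frictionless Hamiltonian Descent alternates an exact Hamiltonian Flow with a reset of the velocity. With Chebyshev integration times, it halves the error on strongly convex quadratics of condition number $\kappa$ in $O(\sqrt\kappa)$ resets. We ask how small this number can be on all smooth strongly convex functions when the integration times are fixed in advance. In unrestricted dimension, the answer is $\exp(\Theta(\sqrt{\log\kappa}))$. A geometric scheme attains it. For every substantially shorter scheme, we construct a function on which the particle is almost at rest at each reset. Hence no predetermined scheme is polylogarithmic in $\kappa$, although $O(\log\kappa)$ resets suffice on quadratics and $O(1)$ suffice in expectation with random times. In dimension one, we show that relative error $\epsilon$ takes $\Theta(\log\kappa\,\log(1/\epsilon))$ resets.
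\end{abstract}

\section{Introduction}

A particle released from rest in a potential $f:\reals^d\to\reals$ follows the Hamiltonian Flow
\begin{equation}\label{flow}
\frac{dx}{dt}=v \quad\text{ and }\quad \frac{dv}{dt}=-\nabla f(x).
\end{equation}
Write $\hf_\eta(x,v)$ for the state reached from $(x,v)$ after time $\eta$. Frictionless Hamiltonian Descent (Frictionless-HD, Algorithm~\ref{alg}), studied by \citet{W24}, minimizes $f$ by running this flow and repeatedly discarding the velocity.

\begin{algorithm}[h]
\caption{\textsc{Frictionless-HD} \citep{W24}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x_1\in\reals^d$ and integration times $\eta_1,\dots,\eta_K>0$.
\FOR{$k=1$ to $K$}
\STATE $(x_{k+1},v_{k+1})=\hf_{\eta_k}(x_k,0)$.
\ENDFOR
\STATE \textbf{Output:} $x_{K+1}$.
\end{algorithmic}
\end{algorithm}

The flow conserves $f(x)+\frac12\|v\|^2$, so the progress of an iteration equals the kinetic energy that its reset removes:
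\begin{equation}\label{energy}
f(x_k)-f(x_{k+1})=\tfrac12\|v_{k+1}\|^2 .
\end{equation}
Let $\F$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient, in any dimension, and let $\kappa:=L/m$. We write $x_*$ for the minimizer, $f_*:=f(x_*)$, and call $f(x)-f_*$ the \emph{error}. A scheme $\{\eta_k\}$ is \emph{predetermined} if it depends only on $m$, $L$ and $K$. Throughout, the flow is exact, and the cost is the number $K$ of resets.

\citet{W24} shows that a predetermined scheme built from the roots of a Chebyshev polynomial reaches relative error $\epsilon$ on quadratics in $O(\sqrt\kappa\log(1/\epsilon))$ resets. Two benchmarks suggest that much less could suffice. First, a flow multiplies an eigencomponent of frequency $\omega\in[\sqrt m,\sqrt L]$ by $\cos(\omega\eta)$. Vi\`ete's identity
\[
\prod_{k=1}^K\cos(2^{-k}\omega T)=\frac{\sin(\omega T)}{2^K\sin(2^{-K}\omega T)},
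\]
with $T=\pi/\sqrt m$ and $2^K\ge2\sqrt\kappa$, then shows that $O(\log\kappa)$ resets halve the error on every quadratic. Second, \citet{FW25} show that exponentially distributed integration times halve the expected error on all of $\F$ with $O(1)$ expected resets. We prove that predetermined schemes can match neither benchmark on $\F$, and we find what they can achieve.

Our contributions are as follows.
\begin{itemize}
\item A geometric scheme reaches relative error $\epsilon$ on all of $\F$ in $O(e^{5\sqrt{\log\kappa}}\log(1/\epsilon))$ resets (Theorem~\ref{thm:upper}).
\item Our main result is a lower bound. For large $\kappa$ and any $K$ integration times, there is $f\in\F$ on which Frictionless-HD removes at most a fraction $Ke^{-c\sqrt{\log\kappa}}$ of the error, where $c>0$ is absolute (Theorem~\ref{thm:lower}). The dimension of $f$ grows with $K$. Thus the least number of predetermined resets that halves the error on $\F$ is $\exp(\Theta(\sqrt{\log\kappa}))$.
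\item In dimension one, the optimal number of predetermined resets is $\Theta(\log\kappa\,\log(1/\epsilon))$ for $\kappa\ge9$ and $\epsilon\le1/2$ (Theorem~\ref{thm:1d}).
\end{itemize}

\noindent\textbf{More related works.}
For Algorithm~\ref{alg} with a predetermined scheme on $\F$, the best published bound that we know is $O(\kappa\log(1/\epsilon))$, for short constant times \citep{FW25}. We know of no earlier lower bound on $\F$ that covers all schemes. \citet{WSF26} obtain deterministic acceleration by using averages of the trajectory in place of its endpoint. \citet{TPL19} and \citet{SC20} let the state trigger the reset. Our lower bound does not apply to these methods. It shows that some such modification, or randomness, is necessary for a polylogarithmic number of resets.

In sampling, Chebyshev times are due to \citet{WW23}, and long random times are analyzed by \citet{AGS22}, both for Gaussian targets. The analogous question for stepsize schedules of gradient descent is studied by \citet{AP25}, with lower bounds by \citet{MC26} and \citet{YL26}. Those arguments concern explicit gradient steps, whereas a hard instance here must control an entire continuous trajectory. We borrow the strategy of prescribing a trajectory and then interpolating a convex function from \citet{THG17} and \citet{GTD23}. The slow transfer of energy in Lemma~\ref{lem:hold} is modeled on adiabatic passage in physics \citep{BTS98}.

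\section{Theoretical analysis of Frictionless Hamiltonian Descent with geometric integration times}

Fix $f\in\F$. We measure the energy available at time scale $\tau$ by the gap between $f$ and its Moreau envelope,
\[
D_\tau(x):=\max_z\Big\{f(x)-f(z)-\frac{\|x-z\|^2}{2\tau^2}\Big\}.
\]
It is non-decreasing in $\tau$. Convexity gives $D_\tau(x)\le\frac{\tau^2}2\|\nabla f(x)\|^2$. Strong convexity, with $z=(x+x_*)/2$, gives
\begin{equation}\label{top}
D_{1/\sqrt m}(x)\ge\tfrac12\,(f(x)-f_*).
\end{equation}

\begin{lemma}\label{lem:one}
Let $(x^+,v^+)=\hf_\eta(x,0)$, $\Delta:=f(x)-f(x^+)$, and $\tau\ge2\eta$. Then
\[
D_\tau(x^+)\le 3D_\tau(x)\quad\text{ and }\quad D_\tau(x)\le\max\{8D_{2\eta}(x),\,32(\tau/\eta)^2\Delta\}.
\]
If $\eta=1/(2\sqrt L)$, then also $D_{2\eta}(x)\le16\Delta$.
\end{lemma}

\begin{proof}
Let $(x_t,v_t)=\hf_t(x,0)$, $e_t:=\frac12\|v_t\|^2=f(x)-f(x_t)$, and $\bar e:=\max_{t\le\eta}e_t$. For $t\le\eta$ we have $\|x_t-x\|\le\eta\sqrt{2\bar e}$, so $e_t\le D_{2\eta}(x)+\bar e/4$. Hence $\bar e\le\frac43D_{2\eta}(x)$.

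Write $D:=D_\tau(x)$, let $z$ attain it, and put $R:=\|x-z\|$. Then $g:=(x-z)/\tau^2$ equals $\nabla f(z)$. So $f(x)-f(z)\ge R^2/\tau^2$, which gives $\|g\|\le\sqrt{2D}/\tau$. Replacing $f$ by its tangent at $z$ inside the maximum that defines $D_\tau(x^+)$, and using $f(x^+)\le f(x)$, we get
\[
D_\tau(x^+)\le D+\|g\|\,\|x^+-x\|\le D+\frac\eta\tau\sqrt{\frac{16}3}\,D\le3D .
\]

Next suppose $D>8D_{2\eta}(x)$, so that $\bar e\le D/6$. The classical virial computation and convexity give
\[
\frac d{dt}\langle v_t,x_t-z\rangle=2e_t-\langle\nabla f(x_t),x_t-z\rangle\le3e_t-(f(x)-f(z))\le-\frac12\Big(D+\frac{R^2}{\tau^2}\Big).
\]
Therefore $\|v^+\|\,\|x^+-z\|\ge\frac\eta4(\sqrt D+R/\tau)^2$. Since $\|x^+-z\|\le\tau(\sqrt D+R/\tau)$, we obtain $\|v^+\|\ge\frac{\eta}{4\tau}\sqrt D$. By \eqref{energy}, $D\le32(\tau/\eta)^2\Delta$.

Finally, let $G:=\|\nabla f(x)\|$ and $\ell:=\max_{t\le\eta}\|x_t-x\|$. Convexity gives $\bar e\le G\ell$, so $\ell\le2\eta^2G$. If $\eta=1/(2\sqrt L)$, the gradient thus stays within $G/2$ of $\nabla f(x)$. Hence $\Delta\ge\eta^2G^2/8\ge D_{2\eta}(x)/16$.
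\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa>1$ and $J\ge1$. On every $f\in\F$, one pass through the integration times $t_j:=\kappa^{j/(2J)}/(2\sqrt L)$, $j=0,\dots,J-1$, multiplies the error by at most $B/(B+1)$, where $B:=32\cdot24^J\kappa^{1/J}$. With $J=\lceil\sqrt{\log\kappa}\,\rceil$, repeated passes reach relative error $\epsilon\le1/2$ in $O(e^{5\sqrt{\log\kappa}}\log(1/\epsilon))$ resets.
\end{theorem}

\begin{proof}
Let $y_0,\dots,y_J$ be the iterates of a pass and $\Delta:=f(y_0)-f(y_J)$. Put $d_j:=D_{2t_j}(y_j)$, where $t_J:=1/(2\sqrt m)$. Lemma~\ref{lem:one}, with $\tau=2t_{j+1}$, gives
\[
d_0\le16\Delta\quad\text{ and }\quad d_{j+1}\le\max\{24d_j,\,384\kappa^{1/J}\Delta\}.
\]
Hence $d_J\le16\cdot24^J\kappa^{1/J}\Delta$. By \eqref{top}, $f(y_J)-f_*\le B\Delta$, which is the first claim. The second follows because $\lceil2B\log(1/\epsilon)\rceil$ passes suffice and $1+\log24<5$.
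\end{proof}

The proof loses a constant factor at each of the $J$ scales and a factor $\kappa^{1/J}$ for the spacing between them. We now show that a tradeoff of this form is unavoidable.

\section{A lower bound for every scheme of integration times}

By \eqref{energy}, we need a function on which the particle is almost at rest at each of $K$ given times. The mechanism is that a fast oscillation can hold a slow coordinate in place, as a gas holds a piston, if it has a large constant multiple of that coordinate's energy.

We store the energy in $J$ slow coordinates with widely separated frequencies. During a flow, they are emptied one after another into a fast oscillation, each being held by the energy of its predecessors. They are refilled in reverse order just before the reset. Only the first coordinate has nothing to hold it, and its share of the energy is exponentially small in $J$. We first carry this out in a linear control system and then realize the controlled trajectory by a convex function.

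Let $\beta\in(0,1/2]$ be a small absolute constant, to be fixed later, and let $J$ be an integer with $Q:=e^J\ge4/\beta$. In this section, $C$ denotes absolute constants, which in particular do not depend on $\beta$. Define
\[
T_i:=Q^{2i},\quad \alpha_i:=(1+\beta^2)^{(i-J)/2}\quad(0\le i\le J),\qquad
\omega_i:=Q^{1-2i},\quad q^\circ_i:=\beta\alpha_{i-1}\quad(1\le i\le J).
\]
Then $\omega_iT_{i-1}=1/Q$, $\omega_iT_i=Q$, and $\alpha_i^2=\alpha_{i-1}^2+(q_i^\circ)^2$. In particular, $\|q^\circ\|^2=1-\alpha_0^2$. Fix a smooth $\phi:\reals\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. During a flow of duration $\eta$, we write $s:=\min\{t,\eta-t\}$ for the time to the nearer end.

\medskip\noindent\textbf{The control system.}
Let $\Omega:=\mathrm{diag}(\omega_1,\dots,\omega_J)$. For a control $w(t)\in\reals^J$, consider
\begin{equation}\label{control}
\dot q=\Omega r,\qquad \dot r=-\Omega(q-aw),\qquad \dot a=-\langle w,\Omega r\rangle ,
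\end{equation}
with $q,r\in\reals^J$ and $a\in\reals$. The scalar $a$ will be the amplitude of the fast oscillation. The system is linear with a skew-symmetric matrix, so its flow is an isometry.

\begin{lemma}\label{lem:hold}
There is an absolute constant $C_0\ge1$ such that the following holds with $\delta:=\alpha_0+C_0J/Q$. For every $\eta>0$ there is a smooth control on $[0,\eta]$ that vanishes when $s\le1$ and has $\|w\|\le\beta$ and $\|\dot w\|,\|\ddot w\|\le C$, such that every solution of \eqref{control} with $r(0)=0$ and $a(0)=0$ satisfies
\[
\|q(\eta)-q^\circ\|\le\|q(0)-q^\circ\|+\delta .
\]
If $\eta\ge4T_J$, then also $|a(t)-1|\le\|q(0)-q^\circ\|+\delta$ whenever $s\ge T_J$.
\end{lemma}

\begin{proof}
Let $j\le J$ be the largest index with $4T_j\le\eta$, and let $j=-1$ if there is none. For $1\le i\le J$, set
\[
\varphi_i:=\begin{cases}\phi(s/T_i),&i\le j,\\ 1,&i>j,\end{cases}\qquad
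\gamma_i:=\begin{cases}1-\phi\big(s/(2T_{i-1})\big),&i\le j+1,\\ 0,&i>j+1.\end{cases}
\]
These are smooth in $t$, because they are constant for $s\ge2T_j$ and $2T_j\le\eta/2$. Define an approximate solution and the control by
\[
\tilde q_i:=q_i^\circ\varphi_i,\qquad \tilde r:=\Omega^{-1}\dot{\tilde q},\qquad \tilde a:=\sqrt{1-\|\tilde q\|^2},\qquad w_i:=\gamma_i\tilde q_i/\tilde a .
\]
Suppose $w_i(t)\neq0$. Then $s>T_{i-1}\ge1$, and either $i=j+1$ or $s<T_i$. Hence $\varphi_l=0$ for $l<i$, while $\varphi_l=1$ and $\gamma_l=0$ for $l>i$. So all other entries of $w(t)$ vanish, and $\tilde a^2=\alpha_i^2-\tilde q_i^2$. It follows that, for all $t$,
\[
w_i=\frac{\beta\gamma_i\varphi_i}{\sqrt{1+\beta^2(1-\varphi_i^2)}} .
\]
This gives the stated bounds on $w$ and its derivatives.

The triple $(\tilde q,\tilde r,\tilde a)$ satisfies the first equation of \eqref{control} by definition. It satisfies the third because $\gamma_i=1$ wherever $\dot{\tilde q}_i\ne0$. The $i$-th residual in the second equation is
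\[
\omega_i^{-1}\ddot{\tilde q}_i+\omega_i(1-\gamma_i)\tilde q_i .
\]
The $L^1$ norm of the first term is at most $C/(\omega_iT_i)=C/Q$. The second term is supported on a set of length at most $4T_{i-1}$; for $i>j+1$, this is because $\eta<4T_{j+1}$. So its $L^1$ norm is at most $4/Q$.

Since the flow is an isometry, Duhamel's formula shows that the distance between $(q,r,a)$ and $(\tilde q,\tilde r,\tilde a)$ never exceeds its initial value plus $C_0J/Q$. The approximate solution equals $(q^\circ,0,\alpha_0)$ at both ends. If $j=J$ and $s\ge T_J$, then $\tilde a=1$. Both claims follow.
\end{proof}

\noindent\textbf{The prescribed trajectory.}
Fix $\eta_1,\dots,\eta_K$ with $K\delta\le1/2$, so that $K\le Q$. Set
\[
\omega_0:=\frac1{8T_JQ},\qquad \mu:=\frac{\omega_0^2}{16Q},\qquad \nu:=\mu^{-2}.
\]
Note that $\mu\le1/Q\le\beta/4$ and $1/\nu\le\beta\mu$. The next lemma supplies frequencies for which the fast oscillation does not return close to an earlier position.

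\begin{lemma}\label{lem:freq}
Let $\bar\eta:=\max_k\eta_k$. There are $N\le C\log(2+\nu\bar\eta)$ numbers $\xi_n\in[\nu,2\nu]$ such that
\[
\frac1N\sum_{n=1}^N\sin^2(\xi_nt)\ge\frac1C\min\{1,\nu t\}^2\qquad\text{for all }0\le t\le\bar\eta .
\]
\end{lemma}

\begin{proof}
For $u:=\nu t\le1$, any choice works. Draw the $\xi_n$ independently and uniformly. For $u\ge1$, each summand has mean $\frac12-\frac{\cos3u\,\sin u}{2u}\ge\frac{1-\sin1}2>0.07$. The average is $2$-Lipschitz in $u$. Apply Hoeffding's inequality and a union bound over a grid of spacing $0.01$ in $[1,\nu\bar\eta]$.
\end{proof}

We concatenate the $K$ flows into one time interval and define a continuous path $Y=(\chi,q,z_1,\dots,z_K)$, with $\chi\in\reals$, $q\in\reals^J$, and $z_k\in\mathbb C^N\cong\reals^{2N}$. It starts at $(1/Q,q^\circ,0,\dots,0)$. In the $k$-th flow, with local time $t\in[0,\eta_k]$, it moves as follows. We call this flow \emph{long} if $\eta_k>8T_J$.

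\begin{itemize}
\item \emph{Slow coordinates.} The triple $(q,r,a)$ solves \eqref{control} with the control of Lemma~\ref{lem:hold}, starting from the current $q$ and from $r=0$, $a=0$. Always $\|(q,r,a)\|\le1$. By induction, $\|q-q^\circ\|\le k\delta$ at the end of the flow, and
\begin{equation}\label{warm}
a\ge1/2\quad\text{when the flow is long and }s\ge T_J .
\end{equation}
\item \emph{Fast coordinates.} Let $h(t):=(2N)^{-1/2}(e^{\iu\xi_nt})_{n\le N}$. We set $z_k=a(t)h(t)$ and keep $z_l=0$ for $l>k$. For $l<k$, the $n$-th entry of $z_l$ is its value at the start of this flow times $\cos(\xi_nt)$.
\item \emph{A clock.} We set $\chi=\chi_k\cos(\omega_0\theta(t))$, where $\chi_k$ is the value at the start of the flow and $\theta(0)=0$. If the flow is not long, $\dot\theta=1$. If it is long, $\dot\theta=\phi(s/(4T_J))$, so the clock pauses in the middle.
\end{itemize}
The velocity $\dot Y$ is zero at the start of each flow. Since $\omega_0\theta\le1/Q$, the clock is non-increasing along the whole path, and
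\begin{equation}\label{clock}
\frac1{2Q}\le\frac1Q\Big(1-\frac K{2Q^2}\Big)\le\chi\le\frac1Q,\qquad\quad |\dot\chi|\ge\mu\ \text{ whenever }\dot\theta=1\text{ and }t\ge\tfrac14 .
\end{equation}
The clock keeps different parts of the path apart at times when $a$ is small.

Let $\Xi:=\mathrm{diag}(\xi_1,\dots,\xi_N)$ and $W:=\mathrm{diag}(\omega_0,\Omega,\Xi,\dots,\Xi)$. We look for an objective of the form $f(x)=F(Wx)$. Its flow in the variable $Y=Wx$ is $\ddot Y=-W^2\nabla F(Y)$. Accordingly, we want $\nabla F=Y+U$ and $F=\frac12\|Y\|^2+p$ along the path, where, within each flow,
\[
U:=-Y-W^{-2}\ddot Y,\qquad p(t):=\mathcal E(0)-\mathcal E(t),\qquad \mathcal E:=\tfrac12\|Y\|^2+\tfrac12\|W^{-1}\dot Y\|^2 .
\]
Note that $\dot p=\langle U,\dot Y\rangle$. In the $k$-th flow, the only non-zero blocks of $U$ are
\[
U_\chi=-\chi_k\Big((1-\dot\theta^2)\cos(\omega_0\theta)-\ddot\theta\,\frac{\sin(\omega_0\theta)}{\omega_0}\Big),\qquad U_q=-aw,\qquad U_{z_k}=-\Xi^{-2}(\ddot ah+2\dot a\dot h).
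\]
The block $z_k$ contributes $\frac12a^2+\frac12\dot a^2\|\Xi^{-1}h\|^2$ to $\mathcal E$, and $\|q\|^2+\|r\|^2+a^2$ is conserved. Hence
\[
p=\tfrac12\chi_k^2(1-\dot\theta^2)\sin^2(\omega_0\theta)-\tfrac12\dot a^2\|\Xi^{-1}h\|^2 .
\]
In particular, $U$ and $p$ vanish when $s\le1$. It remains to show that they are a small perturbation of $\frac12\|Y\|^2$. Write $\sigma:=(\chi,q)$, and define the local length scale
\[
\rho:=|a|+\frac{\|\dot\sigma\|+\mu}{\nu}.
\]

\begin{lemma}\label{lem:size}
Within the $k$-th flow, $\|\dot\sigma\|,\|\ddot\sigma\|\le C$ and
\[
\|U\|\le C\beta\rho,\qquad |p|\le C\beta\rho^2,\qquad \|\dot U\|\le C\beta\nu\rho,\qquad \|\dot\sigma\|+\|\dot z_k\|\le C\nu\rho .
\]
Moreover, $\rho$ changes by at most a factor $C$ on any subinterval of length $1/\nu$.
\end{lemma}

\begin{proof}
By \eqref{control} and the bounds on $w$, the first three derivatives of $q$ and $a$ are bounded by $C$, and $|\dot a|\le\beta\|\dot q\|$. We also have $\theta\le8T_J$, $|\ddot\theta|\le C/T_J$ and $|\dddot\theta|\le C/T_J^2$. So $|\dot\chi|,|\ddot\chi|\le C$, and $U_\chi$, $\dot U_\chi$ and the first term of $p$ are at most $C/Q\le C\beta$ in absolute value. These three quantities vanish unless the flow is long and $s\ge2T_J$. In that case $\rho\ge1/2$ by \eqref{warm}.

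For the other blocks,
\begin{align*}
\|U_q\|&\le\beta|a|, & \|\dot U_q\|&\le\beta\|\dot q\|+C|a|,\\
\|U_{z_k}\|&\le C\nu^{-2}+C\beta\|\dot q\|/\nu, & \|\dot U_{z_k}\|&\le C\nu^{-1}+C\beta\|\dot q\| .
\end{align*}
The second term of $p$ is at most $\beta^2\|\dot q\|^2/\nu^2$ in absolute value, and $\|\dot z_k\|\le|\dot a|+2\nu|a|$. The displayed bounds now follow from $1/\nu\le\beta\mu$. Lastly, $\rho$ is Lipschitz and $|\dot\rho|\le|\dot a|+C/\nu\le C\nu\rho$ almost everywhere, so Gr\"onwall's inequality applies.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $t$ be a time in the $k$-th flow with $s\ge1/2$, and let $t'$ be any time of the concatenated path. Then
\[
\rho(t)\min\{1,\nu|t-t'|\}\le C\,\|Y(t)-Y(t')\| .
\]
\end{lemma}

\begin{proof}
Measure both times from the start of the $k$-th flow. If $t'<0$, then $\|z_k(t)-z_k(t')\|=|a(t)|/\sqrt2$. Otherwise, let $t'':=\min\{t',\eta_k\}$. The $n$-th entry of $z_k(t')$ is a \emph{real} multiple of $e^{\iu\xi_nt''}$, and this remains true after any number of later resets. Hence
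\[
\|z_k(t)-z_k(t')\|^2\ge\frac{a(t)^2}{2N}\sum_{n=1}^N\sin^2\big(\xi_n(t-t'')\big).
\]
If $t''\ne t'$, then $|t-t''|\ge1/2\ge1/\nu$. So in every case Lemma~\ref{lem:freq} gives
\[
|a(t)|\min\{1,\nu|t-t'|\}\le C\|z_k(t)-z_k(t')\| .
\]
If $|a(t)|\ge1/2$, then $\rho(t)\le C|a(t)|$ and we are done.

Suppose $|a(t)|<1/2$. By \eqref{warm}, $\dot\theta=1$ on $[t-\frac14,t+\frac14]$. Since the clock is monotone along the whole path, \eqref{clock} gives
\[
|\chi(t)-\chi(t')|\ge\mu\min\{|t-t'|,\tfrac14\}.
\]
If $|t-t'|\ge\mu$, the right side is at least $\mu^2=1/\nu\ge(\|\dot\sigma(t)\|+\mu)/(C\nu)$. If $|t-t'|<\mu$, Taylor's theorem gives
\[
(\|\dot\sigma(t)\|+\mu)\,|t-t'|\le\|\sigma(t)-\sigma(t')\|+C\mu|t-t'|\le C\|\sigma(t)-\sigma(t')\| .
\]
Either way, the second term of $\rho(t)$ satisfies the required bound.
\end{proof}

\begin{lemma}\label{lem:jets}
Let $\mathcal S$ consist of $(0,0,0)$ and all triples $(Y(t),p(t),U(t))$. There is an absolute constant $C_1$ such that any two elements of $\mathcal S$ satisfy
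\[
\|U'-U\|\le C_1\beta\|Y'-Y\|\quad\text{ and }\quad|p'-p-\langle U,Y'-Y\rangle|\le C_1\beta\|Y'-Y\|^2 .
\]
\end{lemma}

\begin{proof}
First let the two elements come from times with $|t-t'|\ge1/\nu$. At each of these times, either $U$ and $p$ vanish, or Lemma~\ref{lem:sep} gives $\rho\le C\|Y'-Y\|$. By Lemma~\ref{lem:size},
\[
\|U\|,\|U'\|\le C\beta\|Y'-Y\|\quad\text{ and }\quad|p|,|p'|\le C\beta\|Y'-Y\|^2,
\]
which suffices. The same argument covers a pair that includes $(0,0,0)$. Indeed, $\|Y\|\ge\max\{|a|/\sqrt2,1/(2Q)\}$ along the path, so $\rho\le C\|Y\|$.

Now let $|t-t'|<1/\nu$. Either $U$ and $p$ vanish between the two times, or both times lie in the same flow, say the $k$-th, and have $s\ge1/2$. In the latter case, Lemmas~\ref{lem:size} and~\ref{lem:sep} show that for $u$ between them,
\[
\|U(u)-U(t)\|\le C\beta\nu\rho(t)|t-t'|\le C\beta\|Y'-Y\| .
\]
Furthermore,
\[
p'-p-\langle U,Y'-Y\rangle=\int_t^{t'}\langle U(u)-U(t),\dot Y(u)\rangle\,du .
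\]
Only the blocks $\sigma$ and $z_k$ enter this inner product, and their speed is at most $C\nu\rho(t)$. So the integral is at most $C\beta(\nu\rho(t)|t-t'|)^2\le C\beta\|Y'-Y\|^2$ in absolute value.
\end{proof}

We now fix $\beta:=\min\{1/2,1/(10C_1)\}$. The last ingredient is a known extension theorem.

\begin{lemma}[\citealp{AM17,ALM18}]\label{lem:ext}
Let $S\subset\reals^d$ be any set, $G:S\to\reals$, $g:S\to\reals^d$, and $M>0$. Suppose that
\[
G(y')\ge G(y)+\langle g(y),y'-y\rangle+\frac1{2M}\|g(y')-g(y)\|^2\qquad\text{for all }y,y'\in S.
\]
Then $G$ extends to a convex function on $\reals^d$ whose gradient is $M$-Lipschitz and equals $g$ on $S$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa=L/m\ge\kappa_0$, and let $\eta_1,\dots,\eta_K>0$ be arbitrary. Then there are $f\in\F$ and $x_1\ne x_*$, in dimension $O(\sqrt{\log\kappa}+K\log(2+\sqrt L\max_k\eta_k))$, such that Algorithm~\ref{alg} satisfies
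\[
\min\Big\{\frac{f(x_{K+1})-f_*}{f(x_1)-f_*},\ \frac{\|x_{K+1}-x_*\|}{\|x_1-x_*\|}\Big\}\ \ge\ 1-Ke^{-c\sqrt{\log\kappa}} .
\]
\end{theorem}

\begin{proof}
Take $J:=\lfloor\sqrt{(\log\kappa)/21}\rfloor$. Since $\delta=(1+\beta^2)^{-J/2}+C_0Je^{-J}$, we have $5\delta\le e^{-c\sqrt{\log\kappa}}$ for suitable $c$ and $\kappa_0$. It suffices to bound both ratios below by $1-5K\delta$, and we may assume $K\delta\le1/2$. Multiplying $f$ by $\lambda^2$ and dividing all times by $\lambda$ leaves the iterates unchanged. So we may also assume $m=\omega_0^2/2$.

Construct the path above. By Lemma~\ref{lem:jets}, $p$ and $U$ are well-defined functions of $Y$ on the path together with the origin. Put $G:=\frac14\|Y\|^2+p$ and $g:=\frac12Y+U$. Then
\[
G'-G-\langle g,Y'-Y\rangle\ge0.15\,\|Y'-Y\|^2\quad\text{ and }\quad\tfrac14\|g'-g\|^2\le0.09\,\|Y'-Y\|^2 .
\]
So Lemma~\ref{lem:ext} applies with $M=2$. Let $F$ be the resulting extension plus $\frac14\|Y\|^2$, and let $f(x):=F(Wx)$.

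The function $F$ is $\frac12$-strongly convex and $\frac52$-smooth, with $F(0)=0$ and $\nabla F(0)=0$. The entries of $W$ lie in $[\omega_0,2\nu]$. Hence $f$ is $m$-strongly convex and $10\nu^2$-smooth, with $x_*=0$ and $f_*=0$. For large $J$,
\[
\frac{10\nu^2}m=20\cdot2^{46}\,Q^{20J+14}\le e^{21J^2}\le\kappa ,
\]
so $f\in\F$. Its dimension is $1+J+2NK$, and $\nu\le\sqrt L$.

Along the path, $\nabla F(Y)=Y+U=-W^{-2}\ddot Y$. Thus $x(t):=W^{-1}Y(t)$ solves \eqref{flow} within each flow, starting from rest. Since $\nabla f$ is Lipschitz, solutions are unique. Therefore the iterates of Algorithm~\ref{alg} are the values of $x(t)$ at the resets.

At the resets $p=0$, so $f=\frac12\|Y\|^2$ there. We get $2f(x_1)\le1+Q^{-2}$ and $2f(x_{K+1})\ge(\|q^\circ\|-K\delta)^2\ge(1-2K\delta)^2$. The first ratio is thus at least $1-5K\delta$.

For the second ratio, note that $\chi_1/\omega_0=8Q^{2J}$ and $\|\Omega^{-1}q^\circ\|\le Q^{2J-1}$. By \eqref{clock}, the ratio is at least $(1-K/Q^2)/(1+1/Q)\ge1-2K\delta$.
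\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} place the least number of predetermined resets that halves the error on $\F$ between $\frac12e^{c\sqrt{\log\kappa}}$ and $O(e^{5\sqrt{\log\kappa}})$. The lower bound puts no limit on the total integration time. It is consistent with \citet{FW25}, because there the function is fixed before the times are drawn.

\section{Frictionless Hamiltonian Descent in dimension one}

A single coordinate cannot be held in place by another. It can, however, have a period that depends on the amplitude, so that a small change of the starting point makes a long flow end at rest. To use this, let
\[
g(x):=\tfrac12x^2(1+\gamma\sin\log|x|),\qquad g(0):=0,
\]
for a small absolute constant $\gamma\in(0,1/4]$. Then $g$ is even, $g'$ is continuous, and $\frac12\le g''\le\frac32$ away from $0$. Let $\Phi_t(x)$ be the position at time $t$ of the flow of $g$ started from rest at $x$. This map is odd and continuous, and $\Phi_t(e^{2\pi}x)=e^{2\pi}\Phi_t(x)$.

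\begin{lemma}\label{lem:twist}
If $\gamma$ is small enough, there is a constant $C$ such that for all $r,t>0$,
\[
\max_{|x|\le r}|\Phi_t(x)|\ge r\,e^{-\psi(t)},\qquad\text{where }\psi(t):=C\min\{t^2,t^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
By conservation of energy, the half-period at amplitude $e^u$ is
\[
P(u)=2\int_0^1\frac{ds}{\sqrt{(1-s^2)\,(1+\gamma\,\mathrm{Im}[e^{\iu u}b(s)])}},\qquad b(s):=\frac{1-s^{2+\iu}}{1-s^2}.
\]
Here $|b|\le\sqrt5/2$ and $\mathrm{Re}\,b\ge1$. So, in the $C^3$ norm,
\[
P(u)=\pi-\gamma\,\mathrm{Im}[e^{\iu u}\bar b]+O(\gamma^2),\qquad\text{where }\bar b:=\int_0^1\frac{b(s)\,ds}{\sqrt{1-s^2}}\ne0 .
\]
Fix $\gamma$ so small that $2\le P\le4$ and $|P'|+|P''|$ is bounded away from zero. Since $P'''$ is bounded, $P$ then varies by at least $c_1\ell^2$ on every interval of length $\ell\le1$, for some $c_1>0$.

Let $t_0:=\max\{1,16/c_1\}$. For $t\ge t_0$, put $\ell:=\sqrt{t_0/t}$. The function $t/P(u)$ varies by at least $1$ on $[\log r-\ell,\log r]$, so it takes an integer value there. At that point, $|\Phi_t(e^u)|=e^u\ge re^{-\ell}$.

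For $t\le1/2$, we have $|g'|\le\frac32r$ on $[-r,r]$. Hence $\Phi_t(r)\ge r(1-\frac34t^2)\ge re^{-t^2}$.

For $1/2\le t\le t_0$, consider the maximum of $e^{-u}|\Phi_t(e^u)|$ over $u\in[\log r-2\pi,\log r]$. It is independent of $r$ and continuous in $t$. It is positive, since otherwise $t/P(u)\in\frac12+\mathbb Z$ for all $u$ and $P$ would be constant. By compactness, it is bounded away from zero.
\end{proof}

\begin{theorem}\label{thm:1d}
Let $\kappa\ge9$, and restrict $\F$ to functions on $\reals$.
\begin{enumerate}
\item[(a)] On every $f\in\F$, one increasing pass through the times $t_j:=2^j/(2\sqrt L)$, for all $j\ge0$ with $2^j\le\sqrt\kappa$, multiplies the error by at most $127/128$.
\item[(b)] For any $\eta_1,\dots,\eta_K>0$, there are $f\in\F$ and $x_1\neq x_*$ with $f(x_{K+1})-f_*\ge e^{-CK/\log\kappa}(f(x_1)-f_*)$, where $C$ is absolute.
\end{enumerate}
Hence the optimal predetermined scheme reaches relative error $\epsilon\le1/2$ in $\Theta(\log\kappa\,\log(1/\epsilon))$ resets.
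\end{theorem}

\begin{proof}
(a) Assume $x_*=0$ and $f_*=0$. For $x\neq0$, let $\ell(x):=|x|/\sqrt{2f(x)}$, which lies in $[1/\sqrt L,1/\sqrt m]$. Until the particle released at $x$ reaches $0$, its speed is a concave function of time that rises from $0$ to $\sqrt{2f(x)}$. So it reaches $0$ at a time between $\ell(x)$ and $2\ell(x)$. A flow of duration $\eta\le\ell(x)$ therefore ends between $0$ and $x$, and it removes at least a fraction $\eta^2/(4\ell(x)^2)$ of the error.

Let the pass start at $y_0\ne0$. We may assume that the error stays above $f(y_0)/2$. For $y$ between $0$ and $y_0$ with $f(y)\ge f(y_0)/2$, convexity gives $\ell(y)/\ell(y_0)\in[1/\sqrt2,\sqrt2]$. By induction, the previous paragraph applies to all flows with $t_j\le\ell(y_0)/2$. The last of these has $t_j>\ell(y_0)/4$, so it removes at least a fraction $1/128$ of the error.

(b) For $\omega^2\in[2m,2L/3]$, the function $f=\omega^2g$ lies in $\F$, and its $k$-th update is $\Phi_{\omega\eta_k}$. Let $S(\omega):=\sum_k\psi(\omega\eta_k)$. Since $\int_0^\infty\psi(t)\,dt/t<\infty$, averaging over $\log\omega$ gives an admissible $\omega$ with $S(\omega)=O(K/\log\kappa)$.

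Each update maps a symmetric interval onto a symmetric interval. By Lemma~\ref{lem:twist}, the image of $[-1,1]$ after $K$ updates contains $e^{-S(\omega)}$. So some non-zero $x_1\in[-1,1]$ has $e^{-S(\omega)}|x_1|\le|x_{K+1}|\le|x_1|$. Finally, $xg'(x)\le3g(x)$, which gives $f(x_{K+1})\ge e^{-3S(\omega)}f(x_1)$.
\end{proof}

\section{Conclusion}

With integration times fixed in advance, Frictionless-HD can halve the error on all smooth strongly convex functions in $\exp(\Theta(\sqrt{\log\kappa}))$ resets and no fewer. This is smaller than every power of $\kappa$, including the $\sqrt\kappa$ of the Chebyshev scheme on quadratics. It is also larger than every power of $\log\kappa$, which separates predetermined times from random ones.

Three questions remain. We have not matched the constants in the exponent. Theorem~\ref{thm:lower} concerns a constant-factor reduction, and we do not prove that its bound multiplies $\log(1/\epsilon)$; for very small $\epsilon$, our best lower bound is that of Theorem~\ref{thm:1d}. Finally, we do not know the optimal number of resets in any fixed dimension $d\ge2$.

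\end{document}
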